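# Zero temperature transition of vector spin glasses in a random field at large finite connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of the $m$-component vector spin glass, $m\ge2$, on an Erdős–Rényi graph of mean degree $z$, with couplings $\pm1/\sqrt z$ and a Gaussian field of width $\Delta$. For $m\ge3$ the cavity solution of the fully connected model has a transition at the finite field $1/\sqrt{m(m-2)}$. We prove that this is not the large $z$ limit of the transition on the graph, defined by the onset of disorder chaos. The latter takes place at $\Delta=(\kappa+o(1))\sqrt z$, with $\kappa=\Gamma(m/2)/[\sqrt2\,\Gamma((m+1)/2)]$. For $z$ large and $\Delta\ge(1+\epsilon)\kappa\sqrt z$, the ground state is stable when a small fraction of the fields is resampled. For $\Delta$ between any fixed positive value and $(1-\epsilon)\kappa\sqrt z$, it is chaotic. The instability is produced by rare two-level systems that communicate through the linear response of ordinary spins.

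## I. Introduction

Vector spin glasses in a random field are among the simplest models in which a glass transition can be related to the excitations of a single energy minimum. On the complete graph, and for $m\ge3$ components, the de Almeida–Thouless line ends at zero temperature at the finite field $\Delta_c=1/\sqrt{m(m-2)}$ [1]. Franz, Nicoletti, Parisi and Ricci-Tersenghi [2] analysed this transition with the cavity method. Above $\Delta_c$ they found an isolated minimum with localized soft modes. At $\Delta_c$ these modes delocalize and the spin glass susceptibility diverges.

How much of this picture survives when each spin has finitely many neighbours? Critical fields on sparse graphs have been computed numerically from the cavity equations, for XY [3] and Heisenberg [4] spins, and compared with the fully connected limit. Simulations in three dimensions [5] and on random graphs [6] find that the linear spin glass susceptibility stays finite at zero temperature. This suggests a different mechanism. In a fully connected model of soft spins, a transition with finite susceptibility has been traced to the appearance of double wells [7,8].

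In this paper we locate the transition on sparse random graphs, to leading order in the mean degree $z$. The critical field does not tend to $\Delta_c$. It diverges like $\sqrt z$, with an explicit prefactor, for every $m\ge2$. Hence each field in the paramagnetic phase of Ref. [2] lies in the chaotic phase at all sufficiently large finite connectivities.

The reason is as follows. Measure energies in units of the field, so that couplings have size $J=1/(\Delta\sqrt z)$. The squares of the linear responses at distance $n$ from a perturbed spin add up to about $(\mathrm{const}\cdot zJ^2)^n$. This gives the de Almeida–Thouless criterion. Their absolute values add up to about $(\kappa zJ)^n$. At finite $z$ a small fraction of the spins sit in double wells, like the two-level systems of glasses [9], and such a spin flips with a probability proportional to the absolute value of the field it receives. The second sum therefore decides stability, however rare the double wells are.

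The rigorous results on chaos in sparse spin glasses that we know of concern Ising spins. They use either a comparison with a fully connected model that is itself chaotic [10], or symmetries of the zero field model [11,12]. Neither is available here. We use instead the recursive tree processes and the two-copy formulation of Aldous and Bandyopadhyay [13].

Section II states the result and proves it from three estimates, whose derivations are in the Appendices.

## II. Analytical solution of the model

### A. The model and the transition

Fix $m\ge2$ and let $\mathbb S$ be the unit sphere of $\mathbb R^m$. The Hamiltonian is
$$\mathcal H(S)=-\sum_{i<j}J_{ij}\,S_i\cdot S_j-\sum_i b_i\cdot S_i,\qquad S\in\mathbb S^N. \tag{1}$$
Each $J_{ij}$ equals $\pm1/\sqrt z$ with probability $z/2N$ for each sign, and is zero otherwise. The components of the fields are centred Gaussians of variance $\Delta^2$. All these variables are independent. The function $F(b)=-\min\mathcal H$ is convex, so the ground state $S(b)=\nabla F(b)$ is almost surely unique.

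Let $b^t$ be obtained by resampling each $b_i$ independently with probability $t$. Set
$$\operatorname{dist}(S,S')=\frac1N\sum_i|S_i-S_i'|^2,\qquad D_N(t)=\mathbb E\operatorname{dist}\big(S(b),S(b^t)\big).$$
The Efron–Stein decomposition in the fields gives
$$D_N(t)=\sum_k w_k\,[1-(1-t)^k],\qquad w_k\ge0 . \tag{2}$$
So $D_N$ is nondecreasing, and we can define the order parameter
$$Q=\lim_{t\downarrow0}\ \limsup_{N\to\infty}D_N(t).$$
We call the system *paramagnetic* if $Q=0$, and a *spin glass* if $Q>0$.

Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and put
$$\kappa=\frac1{\mathbb E|g|}=\frac{\Gamma(m/2)}{\sqrt2\,\Gamma((m+1)/2)} .$$

**Theorem 1.** *Let $m\ge2$, $\epsilon\in(0,1)$ and $\Delta_0>0$. There are $z_0$ and $C$ such that for all $z\ge z_0$:*

*(a) If $\Delta\ge(1+\epsilon)\kappa\sqrt z$, then $\limsup_N D_N(t)\le Ct$ for all $t$. In particular $Q=0$.*

*(b) If $\Delta_0\le\Delta\le(1-\epsilon)\kappa\sqrt z$, then $Q>0$. This remains true if $N$ is restricted to any infinite sequence.*

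Thus $\sup\{\Delta:Q>0\}\sim\kappa\sqrt z$. For Heisenberg spins this is $\sqrt{\pi z/8}$, to be compared with $\Delta_c=1/\sqrt3$.

In case (b) the ground state also fails to be asymptotically essentially unique in the sense of Aldous [14].

**Corollary 2.** *In case (b), for every $\eta>0$,*
$$\limsup_{N\to\infty}\mathbb P\big(\exists S:\ \mathcal H(S)\le\min\mathcal H+\eta N,\ \operatorname{dist}(S,S(b))\ge Q/8\big)=1 .$$

*Proof.* Let $Y$ be the minimum of $\mathcal H(S)+\mathcal H(S')-2\min\mathcal H$ over pairs with $\operatorname{dist}(S,S')\ge Q/2$. We have $\mathcal H(S(b^t))-\min\mathcal H\le2\sum_i|b_i-b_i^t|$. So along a subsequence $Y\le C\Delta tN$ with probability bounded below. By the Efron–Stein inequality $\operatorname{Var}Y=O(N)$. For small $t$ this gives $Y\le\eta N$ with probability tending to one along the subsequence. One member of the minimizing pair is at distance at least $Q/8$ from $S(b)$. ∎

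From now on we divide (1) by $\Delta$. The fields are then standard Gaussians and the nonzero couplings are $\pm J$, with $J=1/(\Delta\sqrt z)\le1/4$. It suffices to treat the two cases
$$\text{(a)}\quad \kappa zJ\le\frac1{1+\epsilon},\qquad\qquad\text{(b)}\quad \kappa zJ\ge1+\epsilon,\quad zJ^2\le\Delta_0^{-2}.$$

We write $\hat x=x/|x|$, $P_S$ for the projection onto $S^\perp$, and $dS$ for the uniform probability on $\mathbb S$. For a unit vector $u$ let $p_m=\int|P_Su|\,dS$. With $I_k=\int_0^{\pi/2}\sin^k\theta\,d\theta$, direct computation gives
$$p_m=\frac{I_{m-1}}{I_{m-2}}\ge\frac{m-1}m,\qquad p_m\,\mathbb E|g|^{-1}=\kappa. \tag{3}$$

### B. The cavity equations

Let $\mathcal X$ be the set of convex 1-Lipschitz functions on $\mathbb R^m$ that vanish at the origin. It is convex, and compact for local uniform convergence. Identities between energy functions are understood up to additive constants. We write $\|U\|$ for the oscillation of $S\mapsto U(JS)$ on $\mathbb S$.

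The zero temperature cavity equation is
$$\Phi(h)=\Psi(b+h),\qquad \Psi(x)=\max_{S\in\mathbb S}\,[x\cdot S+W(S)],\qquad W(S)=\sum_w\Phi_w(J_wS). \tag{4}$$
The sum runs over a Poisson($z$) number of children, the $J_w=\pm J$ have fair signs, and $b$ is standard Gaussian.

A law $\nu$ on $\mathcal X$ is a *solution* if $\Phi$ has law $\nu$ whenever the $\Phi_w$ are independent with law $\nu$. A law on $\mathcal X^2$ is a *$t$-solution* if it is reproduced when (4) is applied to both coordinates, with the same children and couplings and with fields $(b,b^t)$.

**Lemma 3.** *Fix $z$ and $\Delta$, and suppose that $Q=0$ along some sequence of sizes. Then there are a solution $\nu$, a sequence $t\downarrow0$, and $t$-solutions that converge weakly to the law of $(\Phi,\Phi)$ with $\Phi\sim\nu$.*

*Proof.* By (2), resampling one field moves the ground state by an expected distance $\sum_k w_kk/N\le2D_N(1/N)$, which tends to zero. The same follows for any fixed number of fields.

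A shifted Gaussian is absolutely continuous with respect to the original one. So adding fixed vectors $h_1,\dots,h_{k-1}$ to the first $k-1$ fields also moves the ground state by $o(1)$. By exchangeability it moves spin $k$ by $o(1)$ in probability, and this remains true if $b_k$ is shifted as well. Integrating $\nabla_{b_k}F=S_k$, and using induction on $k$, we find
$$F(b+h)-F(b)=\sum_{i\le k}\Phi_i(h_i)+o(1)\quad\text{in probability}. \tag{5}$$
Here $\Phi_i(h)$ is the change of $F$ when $h$ is added to $b_i$ alone. Since $F$ is Lipschitz, (5) is locally uniform in $h_1,\dots,h_k$. It also holds for the system with vertex $N$ removed, because that vertex is isolated with probability bounded below.

Let $\Phi_i^t$ be the same functions for the fields $b^t$. Let $\pi_N$ be the empirical law of the pairs $(\Phi_i,\Phi_i^t)$, and $\pi_N^-$ the same law with vertex $N$ removed. Apply (5) to the neighbours of $N$ together with one further vertex. This shows that $\pi_N-\pi_N^-\to0$, and that $(\Phi_N,\Phi^t_N)$ is given by (4) up to $o(1)$.

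Let $T$ be the continuous map on laws of pairs defined by (4). For continuous $G$ and $f$, exchangeability gives
$$\mathbb E\,G(\pi_N)\!\int\! f\,d\pi_N=\mathbb E\,G(\pi_N)f(\Phi_N,\Phi^t_N)=\mathbb E\,G(\pi_N)\!\int\! f\,d(T\pi_N)+o(1).$$
Hence any limit in law of $\pi_N$ is almost surely a $t$-solution.

Finally, a Gaussian shift and the Cauchy–Schwarz inequality give
$$\mathbb E|\nabla\Phi_1(h)-\nabla\Phi^t_1(h)|\le2t+e^{|h|^2/2}D_N(t)^{1/2}.$$
We can therefore pick $t$-solutions that concentrate on the diagonal as $t\downarrow0$. Their marginals are solutions, and we conclude by compactness. ∎

### C. The paramagnetic phase

We need two estimates. Say that a function $W$ on $\mathbb S$ is *$L$-convex* if at each point it is touched from below by an affine function of slope at most $L$. Let $K(L,J)$ be the best constant in
$$\mathbb E\big[e^{J|g|}\,|\nabla\Psi(g)-\nabla\Psi'(g)|\big]\le K(L,J)\int_{\mathbb S}|\nabla(W-W')|\,dS .$$
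Here $W,W'$ range over $L$-convex functions, $\Psi,\Psi'$ are defined from them as in (4), and the last gradient is tangential.

**Lemma 4** (Appendix A). *For $J\le1$ we have $K(L,J)\le C(1+L)^{m-2}$. Moreover $\limsup_{L,J\to0}K(L,J)\le\mathbb E|g|^{-1}$.*

Thus jumps between wells are no more costly, on average, than linear response.

Next, let $\zeta_i$ be the supremum of $|S_i-\hat b_i|$ over all ground states for all fields $\tilde b$ with $\max_l|\tilde b_l-b_l|\le2J$.

**Lemma 5** (Appendix B). *Let $\zeta>0$. In case (a), for $z$ large, $N^{-1}\sum_i\zeta_i\le\zeta$ with probability tending to one as $N\to\infty$. The same holds after removing a fixed number of vertices.*

*Proof of Theorem 1(a).* Consider the system on the first $n$ vertices, with $N-n$ bounded. Put
$$a_n=\mathbb E\big[e^{J|b_n|}\,|S_n(b)-S_n(b^t)|\,;\ b_n^t=b_n\big].$$
Remove vertex $n$, and let $J_i\in\{0,\pm J\}$ be its couplings. Call $\omega$ the remaining sample, with both sets of fields, and $\delta_i(\omega)$ the difference between its two ground states. Let $\omega^S$ be $\omega$ with $J_iS$ added to both fields at every $i$.

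Let $W(S)$ and $W'(S)$ be the two values of $F$ in $\omega^S$. Spin $n$ equals $\nabla\Psi(b_n)$ in the first system and $\nabla\Psi'(b^t_n)$ in the second, and
$$\nabla(W-W')(S)=P_S\sum_iJ_i\,\delta_i(\omega^S).$$
For every $S$, both $W$ and $W'$ are $L(\omega^S)$-convex, where
$$L(\omega)=\Big|\sum_iJ_i\hat b_i\Big|+\Big|\sum_iJ_i\hat b^t_i\Big|+\sum_i|J_i|(\zeta_i+\zeta_i^t).$$
We use the definition of $K$ and then undo the Gaussian shift:
$$a_n\le\int dS\,\sum_i\mathbb E\Big[|J_i|\,|P_S\delta_i(\omega)|\,K(L(\omega),J)\prod_l\rho_l\Big]. \tag{6}$$
Here $\rho_l=\exp(J_lS\cdot b_l-J_l^2/2)$, multiplied by the same factor for $b_l^t$ if site $l$ was resampled.

Call $\omega$ typical if
$$\frac1N\sum_l(\zeta_l+\zeta_l^t)\le2\zeta\qquad\text{and}\qquad\frac1N\sum_l\big[\cosh\big(2J(|b_l|+|b^t_l|)\big)-1\big]\le CJ^2 .$$
By Lemma 5 and Cauchy–Schwarz, atypical samples contribute $o(1)$ to (6) as $N\to\infty$.

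Condition on a typical $\omega$ and on $J_i$. Then $\prod_{l\ne i}\rho_l^2$ has mean at most $e^{CzJ^2}=1+O(1/z)$. The variable $L$ has mean at most $2J\sqrt z+2\zeta zJ+6J$. All its moments are bounded, since $L$ is at most $6J$ times the degree of vertex $n$. For $\zeta$ small and $z$ large, Lemma 4 and Cauchy–Schwarz therefore give
$$\mathbb E\Big[K\prod_{l\neq i}\rho_l\ \Big|\ \omega,J_i\Big]\le(1+\epsilon/2)\,\mathbb E|g|^{-1}.$$
The integral over $S$ now produces a factor $p_m$, and $\rho_i\le e^{J|b_i|}$ unless site $i$ was resampled. By (3),
$$a_n\le\frac{1+\epsilon/2}{1+\epsilon}\,(a_{n-1}+Ct)+o(1).$$
The $a_n$ are bounded. Iterating an arbitrarily large fixed number of times gives $\limsup_N a_N\le Ct$. Since $D_N(t)\le2a_N+4t$, this proves (a). ∎

### D. Two-level systems as relays

A *block* of length $n$ is a list $\beta=(V_1,\dots,V_n)$ of continuous functions on $\mathbb S$. It maps an input $\alpha\in\mathcal X$ to
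$$(R_\beta\alpha)(h)=\max_{S_1,\dots,S_n}\Big[h\cdot S_1+\sum_{k\le n}V_k(S_k)+J\sum_{k<n}S_k\cdot S_{k+1}+\alpha(JS_n)\Big].$$
With $|\beta-\tilde\beta|=\sum_k\operatorname{osc}(V_k-\tilde V_k)$, we have
$$\|R_\beta\alpha-R_{\tilde\beta}\tilde\alpha\|\le|\beta-\tilde\beta|+\|\alpha-\tilde\alpha\|. \tag{7}$$
A *$\nu$-block* has independent entries $V_k(S)=b_k\cdot S+W_k(S)$, distributed as in (4) with $\Phi_w\sim\nu$.

Let $C_\pm\subset\mathbb S$ be closed caps with centres $e_\pm$ and radius at most $d/8$, where $d=|e_+-e_-|>0$. We put $u=(e_+-e_-)/d$ and $e_0=(e_++e_-)/2$. The *amplitude* of a perturbation $U$ is
$$\operatorname{amp}U=\min_{S\in C_+}U(JS)-\max_{S\in C_-}U(JS)\ \le\ \|U\| .$$

Given $\eta>0$, we say that $\beta$ *transmits at* $\alpha$ if
$$\operatorname{amp}(R_\beta\alpha'-R_\beta\alpha)\ge\min\{\operatorname{amp}(\alpha'-\alpha),\eta\}$$
for all $\alpha'\in\mathcal X$ with $\operatorname{amp}(\alpha'-\alpha)>0$. We call $\beta$ a *relay for $\alpha$ with tolerance $\tau$* if $\tilde\beta$ transmits at $\tilde\alpha\in\mathcal X$ whenever $|\tilde\beta-\beta|\le\tau$ and $\|\tilde\alpha-\alpha\|\le\tau$.

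**Proposition 6** (Appendices C and D). *Assume case (b) with $z$ large, and let $\nu$ be any solution. There are caps $C_\pm$, a length $n$ and $\eta>0$ such that, for every $\alpha\in\mathcal X$, a $\nu$-block is a relay for $\alpha$ with tolerance $\eta$ with probability at least $3z^{-n}$.*

A vertex has on average $z^n$ descendants at distance $n$. Paths that carry a small signal without loss therefore multiply.

### E. The spin glass phase

Suppose that Theorem 1(b) fails for some large $z$. Take $\nu$ and the $t$-solutions of Lemma 3, and then $C_\pm,n,\eta$ from Proposition 6. In this subsection constants may depend on all these data, but not on $t$. Limits are taken as $t\downarrow0$.

By Kolmogorov's theorem, a $t$-solution defines pairs $(\Phi_v,\Phi_v')$ on a Poisson($z$) Galton–Watson tree which obey (4) at every vertex. The processes rooted at a given depth are i.i.d., and independent of the tree, couplings and fields above them [13].

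Let $\mathscr F$ be generated by the tree, the couplings, and all fields and functions of the first copy. Given $\mathscr F$, the second copies in disjoint subtrees are independent, and they are independent of the resampling above them.

Let $\Phi''$ be a further copy such that $\Phi'$ and $\Phi''$ are conditionally i.i.d. given $\mathscr F$. By the factorization just stated, the law of $(\Phi',\Phi'')$ is a $(2t-t^2)$-solution. It is symmetric under exchange of the two coordinates. Put
$$\sigma^2=\mathbb E\|\Phi'-\Phi''\|^2,\qquad\bar\Phi_v=\mathbb E[\Phi_v'\mid\mathscr F]\in\mathcal X .$$
Then $\sigma\to0$, the law of $\bar\Phi$ tends to $\nu$, and $\mathbb E\|\Phi'-\bar\Phi\|^2\le\sigma^2$. The event that the root has no children shows that $\sigma^2\ge ct>0$.

We first show that differences of positive amplitude are not too rare.

**Lemma 7.** *Call $(\alpha,\alpha')$ a seed if $\operatorname{amp}(\alpha'-\alpha)\ge\frac d{64}\max\{\sigma,\|\alpha'-\alpha\|\}$. For small $t$, the pair $(\Phi',\Phi'')$ is a seed with probability at least $\exp(-\sigma^{-5/4})$.*

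*Proof.* Let $(\alpha,\alpha+U)$ be the pair carried by the first child of the root. Since $\|U\|\le1$, we have $\|U\|\ge\sigma/2$ with probability at least $\sigma^2/2$.

Any two points of $\mathbb S$ are joined, through $\pm u$, by at most three pairs $(S_+,S_-)$ with $(S_+-S_-)\cdot u\ge1$. By exchange symmetry, with probability at least $\sigma^2/4$ there is such a pair with
$$\chi:=U(JS_+)-U(JS_-)\ge\|U\|/3\ge\sigma/6 .$$

Let $v=S_+-S_-$, and let $f_1,\dots,f_{m-1}$ be an orthonormal basis of $v^\perp$. The numbers $y_a=f_a\cdot S_\pm$ satisfy $\sum_a y_a^2\le3/4$. The function
$$q(S)=\sum_a\sum_\pm\sqrt{1\pm y_a}\;|S\pm f_a|,\qquad |S\pm f_a|=\sqrt{2\pm2f_a\cdot S},$$
is strongly concave in the coordinates $f_a\cdot S$, with critical point $y$. Hence $q(S)\le q(S_\pm)-c\min_\pm|S-S_\pm|^2$.

We now prescribe the other children of the root. For each $a$ and each sign there are $\lfloor M\sqrt{1\pm y_a}\rfloor$ leaves with field $\pm Jf_a$. All couplings to the root are $+J$. These leaves contribute $JMq(S)$, up to a function with bounded Lipschitz constant.

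Adding a function with bounded Lipschitz constant to $JMq$ gives a maximum within $O(1/M)$ of the better of the two values at $S_\pm$. So there is a bounded field at the root, parallel to $v$, for which the two functions at the root take at $h=JS$ the values
$$JS\cdot S_-+\big(J(S-e_0)\cdot v\big)_+\qquad\text{and}\qquad JS\cdot S_-+\big(J(S-e_0)\cdot v+\chi\big)_+ ,$$
up to constants and $O(1/M)$. We require the prescribed fields only to accuracy $\sigma^3$, and ask that none of them be resampled. This adds an error $O(M\sigma^3)$.

On $C_\pm$ we have $\pm(S-e_0)\cdot v\ge d/4$. The difference at the root thus has amplitude at least $\min(\chi,Jd/4)-O(1/M+M\sigma^3)$. Since $\|U\|\le4J$, this is at least $d\|U\|/32$ if $M=C/\sigma$ with $C$ large. The norm of the difference is at most $\|U\|$, so the root carries a seed. The prescribed event has conditional probability at least $\exp(-C\sigma^{-1}\log\sigma^{-1})$. ∎

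*Proof of Theorem 1(b).* Let $k=\lceil\sigma^{-3/2}\rceil$, and let $X=\Phi'(Je_+)-\Phi'(Je_-)$ at the root. Given $\mathscr F$, the functions $\Phi_y'$ at depth $kn$ are independent. By orthogonality,
$$\sum_{y\text{ at depth }kn}\operatorname{Var}\big(\mathbb E[X\mid\mathscr F,\Phi_y']\ \big|\ \mathscr F\big)\le\operatorname{Var}(X\mid\mathscr F)\le4J^2 .$$

By the Mecke formula [15], the expected sum is $z^{kn}$ times an expectation for a single path, whose vertices carry independent Poisson($z$) families of side children. Reflecting spins, we may assume that the couplings along the path are $+J$.

The second copy along the path consists of $k$ independent blocks $\beta_1,\dots,\beta_k$, numbered upwards from $y$. Put
$$(\alpha_0,\alpha_0')=(\Phi_y',\Phi_y''),\qquad\alpha_i=R_{\beta_i}\alpha_{i-1},\qquad\alpha_i'=R_{\beta_i}\alpha_{i-1}',\qquad U_i=\alpha_i'-\alpha_i,$$
and $Y=U_k(Je_+)-U_k(Je_-)$. Let $\mathscr G$ be generated by $\mathscr F$, $\alpha_0$, $\alpha_0'$ and one auxiliary uniform variable for each block. The inequality becomes
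$$z^{kn}\,\mathbb E\big[\mathbb E[Y\mid\mathscr G]^2\big]\le8J^2. \tag{8}$$

*A chain of relays.* Let $\bar\beta_i$ be the block built from the fields of the first copy and the side functions $\bar\Phi_w$. Let $\bar\alpha_i=\mathbb E[\alpha_i\mid\mathscr G]$.

The block $\bar\beta_i$ is independent of everything below it, in particular of $\bar\alpha_{i-1}$. Its law tends to that of a $\nu$-block. By Proposition 6, for small $t$ it is a relay for $\bar\alpha_{i-1}$ with tolerance $\eta/2$ with conditional probability at least $2z^{-n}$. Use the auxiliary variable to thin this event so that its conditional probability is exactly $2z^{-n}$.

Let $\mathcal E\in\mathscr G$ be the event that $(\alpha_0,\alpha'_0)$ is a seed and that all $k$ thinned events occur. Then
$$z^{kn}\,\mathbb P(\mathcal E)\ge2^k\exp(-\sigma^{-5/4}). \tag{9}$$
Because the conditional probabilities are constant, conditioning on $\mathcal E$ increases the mean of a nonnegative function of any one block by a factor at most $z^n$.

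*Fluctuations stay within tolerance.* Let $\xi_i$ be the sum of $\|\Phi_w'-\bar\Phi_w\|$ over the side children of block $i$, plus $1$ if one of its $n$ fields was resampled. Since $t\le C\sigma^2$,
$$\mathbb E\Big[\sum_i\xi_i^2\ \Big|\ \mathcal E\Big]\le Ck\sigma^2\le C\sigma^{1/2}.$$
Fix $\tau=\min(\eta,1)/32$. With probability $1-o(1)$ given $\mathcal E$,
$$\max_i\xi_i\le\tau/2\qquad\text{and}\qquad\sum_i\mathbb E[\xi_i^2\mid\mathscr G]\le\sigma^{1/4}. \tag{10}$$

Fix $i$ and two points $h,h'\in J\mathbb S$. Given $\mathscr G$, reveal the independent blocks one at a time, and let $x_l$ be the martingale increments of $\alpha_i(h)-\alpha_i(h')$. By (7), replacing $\beta_l$ by $\bar\beta_l$ changes this quantity by at most $\xi_l$. Hence $|x_l|\le\xi_l+\mathbb E[\xi_l\mid\mathscr G]$, which is at most $\tau$ under (10). Also, $x_l$ has conditional variance at most $\mathbb E[\xi_l^2\mid\mathscr G]$.

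As in Bennett's inequality, we use
$$e^{\lambda x}\mathbf 1_{x\le\tau}\le1+\lambda x+x^2e^{\lambda\tau}/\tau^2,\qquad e^{\lambda\tau}=\sigma^{-1/4}.$$
This gives
$$\mathbb P\Big(\sum_lx_l\ge8\tau\text{ and (10) holds}\ \Big|\ \mathscr G\Big)\le e^{1/\tau^2}\sigma^2 .$$
Take a union bound over $i\le k$ and over a fixed finite net of pairs $(h,h')$. Since $k\sigma^2\to0$, with probability $1-o(1)$ given $\mathcal E$ we have
$$\|\alpha_i-\bar\alpha_i\|\le\eta/2\quad\text{and}\quad|\beta_i-\bar\beta_i|\le\eta/2\qquad\text{for all }i .$$

*Conclusion.* On this event each $\beta_i$ transmits at $\alpha_{i-1}$. Therefore
$$Y\ge\min(\operatorname{amp}U_0,\eta)\ge c\|U_0\| .$$
By (7) we always have $|Y|\le\|U_0\|$. So for small $t$ the ratio $\mathbb E[Y\mid\mathscr G]/\|U_0\|$ has mean at least $c/2$ given $\mathcal E$. Moreover $\|U_0\|\ge d\sigma/64$ on $\mathcal E$.

By (9), the left side of (8) is then at least $c\,\sigma^2\,2^k\exp(-\sigma^{-5/4})$. This diverges as $t\downarrow0$, which is a contradiction. ∎

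## III. Discussion

At large connectivity the transition occurs when the mean modulus of the field equals the mean total strength of the couplings at a site, $\mathbb E|b_i|\simeq\mathbb E\sum_j|J_{ij}|$. The fully connected criterion involves $\sum_jJ_{ij}^2$ instead. In the fully connected cavity solution the reaction of the system on a spin is isotropic, so it creates no double wells. At finite $z$ it creates a few, and the proof shows that this is enough.

Summability of the absolute values of the Green function is also the criterion for Anderson localization on trees [16,17]. This suggests that the link between glassiness and delocalization proposed in Ref. [2] survives on sparse graphs in a resonant form, which would be consistent with the multi-peaked modes seen in Ref. [6]. We offer this only as an interpretation, and prove nothing here about the eigenvectors of the Hessian.

Our results are limited to zero temperature and large $z$. They give no useful lower bound on $Q$, which we expect to vanish as $z\to\infty$ at fixed $\Delta>\Delta_c$. They do not show that the overlap has a nontrivial Gibbs distribution. Regular graphs with fields of fixed modulus, as used in Refs. [3,4,6], are not covered.

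## Appendix A: Response of a single spin

We prove Lemma 4. We use the coarea formulas and the rectifiability of reduced boundaries [18], and write $\mathscr H^k$ for Hausdorff measure.

Let $U=W'-W$, normalized to have mean zero. Let $S_s(x)$ be a maximizer in (4) for the $L$-convex function $W+sU$. Then
$$\Psi'(x)-\Psi(x)=\int_0^1U(S_s(x))\,ds .$$
It suffices to bound the variation of $f=U\circ S_s$ for fixed $s$. Below, $\Psi$ refers to $W+sU$.

The function $f$ has locally bounded variation, since $S_s=\nabla\Psi$ almost everywhere. The boundary of $\{f>c\}$ lies in the set $\Gamma_c$ of points that have maximizers $S_1,S_2$ with $U(S_1)\le c\le U(S_2)$.

*Slices.* Let $S$ be a maximizer at $x$, and let $\xi$ be the slope of a supporting affine function at $S$. Then $x+\xi=\mu S$ with $0\le\mu\le|x|+L$. Maximizing with this affine function in place of $W+sU$ gives
$$\Psi(x+v)-\Psi(x)\ge|\mu S+v|-\mu\ge S\cdot v+\frac{|P_Sv|^2}{2(\mu+|v|)} .$$

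Fix a unit vector $e$. For $v\perp e$ we have $|P_Sv|\ge|S\cdot e|\,|v|$. Let $x,x'$ have norm at most $R$ and lie in one slice $\{x\cdot e=r\}$. Let $y,y'$ be convex combinations of the projections $P_eS$ of maximizers at $x,x'$ respectively, all with $|S\cdot e|\ge c_0$. Averaging the inequality and adding its two versions gives
$$|x-x'|\le c_0^{-2}\,(R+L+|x-x'|)\,|y-y'| . \tag{A1}$$

Suppose that $\tilde U$ is Lipschitz and that $\tilde U(P_eS)=U(S)$ for the maximizers under consideration. For $x\in\Gamma_c$, the segment from $P_eS_1$ to $P_eS_2$ meets $\{\tilde U=c\}$. By (A1), the corresponding part of the slice of $\Gamma_c$ is a Lipschitz image of a subset of $\{\tilde U=c\}$. Finally, $\int\mathscr H^{m-2}\{\tilde U=c\}\,dc=\int|\nabla\tilde U|$.

*A rough bound.* For any pair $(S_1,S_2)$ and generic $e$, the map $P_e$ is a diffeomorphism from a neighbourhood of $\{S_1,S_2\}$ onto its image. Cover $\mathbb S^2$ by finitely many products of caps, each admitting two such directions $e$ that are not parallel. A cutoff and the Poincaré inequality provide, for each of them, a function $\tilde U$ on $e^\perp$ with $\int|\nabla\tilde U|\le C\int|\nabla U|\,dS$.

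Split the reduced boundary of $\{f>c\}$ according to this cover. The area of each piece is at most $C$ times the integrated $\mathscr H^{m-2}$ measure of its slices in the two directions. Integrating over $c$ and $s$, and returning to the original $\Psi$ and $\Psi'$,
$$\int_{|x|<R}|\nabla\Psi-\nabla\Psi'|\,dx\le CR\,(R+L)^{m-2}\int|\nabla U|\,dS . \tag{A2}$$
Summing over shells proves the first claim. It also shows that, for $L\le1$, the regions $|x|<r_0$ and $|x|>R_0$ contribute arbitrarily little to $K$ when $r_0$ is small and $R_0$ is large.

*The sharp constant.* Let $\gamma$ be small and $L\le\gamma^2r_0$. Consider the cone of half-angle $\gamma$ about $e$, and its slices with $r_0/2\le r\le R_0$. All maximizers there lie in a cap $C_e$ of angular radius $\gamma+O(\gamma^2)$, whose projection is convex.

The Lipschitz constant in (A1) is now $r(1+O(\gamma))$, and $P_e$ distorts distances in $C_e$ by a factor $1+O(\gamma)$. Applying the coarea formula within the slice,
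$$\int_{\rm slice}|\nabla\Psi-\nabla\Psi'|\le(1+O(\gamma))\,r^{m-2}\int_{C_e}|\nabla U|\,d\mathscr H^{m-1}.$$
Multiply by the weight $(2\pi)^{-m/2}e^{Jr-r^2/2}$, integrate over $r$ and average over $e$. The cone and $C_e$ have the same solid angle up to a factor $1+O(\gamma)$. So the region $r_0\le|x|\le R_0$ contributes at most $(1+O(\gamma))\,\mathbb E[e^{J|g|}/|g|]$ to $K$. This proves the second claim. ∎

## Appendix B: A priori bound on the internal fields

We prove Lemma 5. For a unit vector $u$, let $M_\rho(b)=\sup_{|y|\le\rho}u\cdot\widehat{(b+y)}$, with $M_\rho(b)=1$ if $|b|\le\rho$. We claim that
$$\mathbb E\,M_\rho(g)\le\kappa\rho\qquad\text{for all }\rho>0 . \tag{B1}$$

Let $|b|=\rho r$, and let $\theta$ be the angle between $b$ and $u$. Let $k(r)$ be the angular average of $M_\rho$, minus $p_m/r$. By (3), the claim is that $\mathbb E\,k(|g|/\rho)\le0$.

For $r<1$ we have $k(r)=1-p_m/r$. For $r\ge1$ put $\phi=\arcsin(1/r)$. Then $M_\rho=\cos((\theta-\phi)_+)$, and $\cos(\theta-\phi)$ has average $p_m/r$. So $k(r)$ is the average of $(1-\cos(\phi-\theta))\mathbf 1_{\theta<\phi}$. It follows that $k\le0$ for $r<p_m$ and $k\ge0$ for $r>p_m$.

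In the coordinates $x=r\cos\theta$, $y=r\sin\theta$ we have $\cos(\phi-\theta)=(x\sqrt{r^2-1}+y)/r^2$. The region $r>1$, $\theta<\phi$ becomes $0<y<1$, $x>\sqrt{1-y^2}$. Integrating over $x$ first,
$$\int_1^\infty k(r)r^{m-1}dr=\frac1{2I_{m-2}}\int_0^1y^{m-2}\Big(\arccos y-\sqrt{1-y^2}\Big)dy=\frac12\Big(\frac{p_m}{m-1}-\frac1m\Big).$$
The integral over $(0,1)$ equals $1/m-p_m/(m-1)$. By (3) the total is at most zero. The Gaussian weight decreases with $r$, and $k$ changes sign once, from negative to positive. This proves (B1).

Now consider the Poisson($z$) tree, and put $\rho_l=(2/\kappa)(1-\epsilon/4)^l$. Call a spin *aligned* if it minimizes the energy given its neighbours, for some field within $2J$ of its own. We show by induction on $l$ that, with probability $1-o(1)$ as $z\to\infty$, the children of the root satisfy
$$\Big|\sum_wJ_wS_w\Big|\le\rho_l$$
in every configuration whose generations $1,\dots,l$ are aligned.

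For $l=0$ this holds as soon as the degree is at most $2z$. Assume it for $l$. A child whose subtree has the property has $S_w=\widehat{(b_w+y)}$ with $|y|\le\rho_l+3J$, or is arbitrary if $b_w+y=0$. The other children contribute $o(1)$ in total.

By (B1) and Chebyshev's inequality, $u\cdot\sum_wJ_wS_w\le\kappa zJ\rho_l+o(1)$ for all these configurations simultaneously, with probability $1-o(1)$. Since $\kappa zJ\le1-\epsilon/2$, a finite net of directions $u$ completes the induction.

On this event an aligned root satisfies $|S-\hat b|\le2(\rho_l+2J)/|b|$. So $\zeta_i$ is bounded by a bounded function of the neighbourhood of $i$ of radius $l+1$, whose mean on the tree is below $\zeta/2$ for $l$ and then $z$ large. Local convergence in probability of the marked Erdős–Rényi graph [19] gives the lemma. ∎

## Appendix C: The coupling transmitted by a chain

If Proposition 6 were false, there would be a sequence of counterexamples $(z,J,\nu)$ with $z\to\infty$. In this appendix and the next we work along such a sequence and pass to subsequences freely. Constants may depend on the sequence. Recall that $s=zJ^2$ is bounded. The function $W$ is that of (4), and is convex on $\mathbb R^m$.

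Call $S\in\mathbb S$ *$\theta$-regular* if $W$ is differentiable at $S$, $|\nabla W(S)|\le\theta$, and every subgradient $\xi$ at every $S'\in\mathbb S$ satisfies $|\xi-\nabla W(S)|\le\theta|S'-S|$. For each $S$,
$$\mathbb P(S\text{ is not }\theta\text{-regular})\le C\big(\sqrt{s/\theta}+\sqrt s/\theta\big). \tag{C1}$$

To see this, we use three facts.

- The random signs give $\mathbb E|\nabla W(0)|^2=s$.
- The positive measure $\nabla^2W$, the Laplacian of $W$, has mean density at most $Cs$. Indeed $\mathbb E\Phi_w$ is a Gaussian convolution of a 1-Lipschitz function.
- Translating the argument of $W$ by $v$, with $|v|\le2$, shifts each $b_w$ by $J_wv$. The likelihood ratio has second moment $\exp(z(e^{J^2|v|^2}-1))\le C$. So a probability $p$ becomes at most $C\sqrt p$.

Let $\mathcal M(x)$ be the maximal function of $\nabla^2W$ over balls of radius at most $10$. The weak $L^1$ inequality gives a point $x$ of the unit ball with $\mathbb P(\mathcal M(x)>c\theta)\le Cs/\theta$. We translate this bound, and the one on $\nabla W(0)$, to $S$.

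Suppose $\mathcal M(S)\le c\theta$. The excess of $W$ over a supporting plane at $S$ then has mean at most $c\theta r^2$ on the sphere of radius $r\le10$ about $S$. This excess is convex and nonnegative, so its subgradients within distance $r/4$ of $S$ are at most $Cc\,\theta r$. Taking $c$ small proves (C1).

For a $\nu$-block of length $2\ell$ define
$$Z(S,S')=\max_{S_1,\dots,S_{2\ell}}\Big[\sum_{k=1}^{2\ell}V_k(S_k)+J\sum_{k=0}^{2\ell}S_k\cdot S_{k+1}\Big],\qquad S_0=S,\quad S_{2\ell+1}=S' .$$

**Lemma 8.** *Fix a unit vector $u$ and constants $\epsilon_1,C_0>0$. For $z$ large there are $\ell$ and $0<G_*=o(J)$ such that, with probability at least $z^{C_0-2\ell}/G_*$, there exist functions $Z_1,Z_2$ and a matrix $A$ with*
$$\sup_{S,S'\in\mathbb S}|Z(S,S')-Z_1(S)-Z_2(S')-S'\cdot AS|\le\epsilon_1G_*,\qquad\|A\|\le64m^2G_*,\qquad u\cdot Au\ge G_*/2 .$$

*Proof.* We choose $\theta$, $\ell$ and constants $0<r<R$ at the end. Put $\vartheta=(\theta+J)/r$ and $\lambda=8J/r$. The choice will ensure that
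$$\ell\,\vartheta R/r\ \text{ is smaller than a constant depending only on }m\text{ and }\epsilon_1 . \tag{C2}$$

*Linearization.* Take $x_1,\dots,x_{2\ell}$ in the annulus $O=\{r\le|x|\le R\}$, such that $\hat x_k$ is $\theta$-regular for $W_k$. Suppose that the fields are
$$b_k=x_k-\nabla W_k(\hat x_k)-J(\hat x_{k-1}+\hat x_{k+1}),\qquad\hat x_0=\hat x_{2\ell+1}=0. \tag{C3}$$
For a maximizer put $\delta_k=S_k-\hat x_k$. Convexity of $W_k$ gives $S_k=\widehat{(x_k+y_k)}$, where
$$|y_k-J(\delta_{k-1}+\delta_{k+1})|\le\theta|\delta_k| .$$
Since $|\delta_k|\le2|y_k|/r$, we get $|\delta_k|\le\frac\lambda2(|\delta_{k-1}|+|\delta_{k+1}|)$. Put $w=|\delta_{\ell+1}|$. Downward induction gives $|\delta_k|\le\lambda(|\delta_{k-1}|+w)$ for $1\le k\le\ell$, and hence
$$|y_k-J\delta_{k-1}|\le8\vartheta J|\delta_{k-1}|+2Jw .$$
By Taylor expansion,
$$\delta_k=J(T_k+E_k)\delta_{k-1}+O(\lambda w),\qquad T_k=\frac{P_{\hat x_k}}{|x_k|},\qquad\|E_k\|\le\frac{C\vartheta}r .$$

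Let $B=T_\ell\cdots T_1$. Let $\mathsf e$ be the supremum of $\|(T_\ell+E_\ell)\cdots(T_1+E_1)-B\|$ over all matrices $E_k$ obeying this bound. Then
$$\delta_\ell=J^\ell\big(BS+O(\mathsf e)\big)+O(\lambda|\delta_{\ell+1}|). \tag{C4}$$
The other half of the chain gives the symmetric formula for $\delta_{\ell+1}$, with $B',\mathsf e',S'$.

Subtracting $J\delta_\ell\cdot\delta_{\ell+1}$ from the function being maximized decouples the two halves. Call the new maximum $Z_1(S)+Z_2(S')$. Its maximizers also obey (C4). The difference $Z-Z_1-Z_2$ lies between the values of $J\delta_\ell\cdot\delta_{\ell+1}$ at the decoupled and at the coupled maximizer.

Suppose that for some $a>0$ and some unit vector $v$, both halves satisfy
$$a\le|Bu|\le2a,\qquad\|B\|\le8ma,\qquad\mathsf e\le2\epsilon_2a,\qquad\angle(Bu,v)\le\pi/6 . \tag{C5}$$
If $\epsilon_2$ is small in terms of $m$ and $\epsilon_1$, the three conclusions of the lemma hold with $A=J^{2\ell+1}B'^{\mathsf T}B$ and $G_*=J^{2\ell+1}a^2$.

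*Probability.* First let the $x_k$ be independent Gaussians conditioned to lie in $O$. Put $\kappa_1=p_m\mathbb E|x_1|^{-1}\ge1/(2R)$. By isotropy, a product of $j$ factors $T_k$ maps a unit vector to a vector of mean length $\kappa_1^j$. Its mean norm is therefore at most $m\kappa_1^j$. Expanding in the $E_k$ and using (C2),
$$\mathbb E\,\mathsf e\le m\big[(\kappa_1+Cm\vartheta/r)^\ell-\kappa_1^\ell\big]\le\epsilon_2\kappa_1^\ell/4 .$$

Consider the three events on which $|Bu|$ is smaller than $\|B\|/4m$, than $\mathsf e/\epsilon_2$, or than $\kappa_1^\ell/4$. Each contributes at most a quarter of $\mathbb E|Bu|=\kappa_1^\ell$. The remaining values of $|Bu|$ are at most $r^{-\ell}$, so they occupy $O(\ell)$ dyadic intervals. Hence, for some $a\le r^{-\ell}$ and some $v$, condition (C5) holds for one half with probability at least $c\kappa_1^\ell/(a\ell)$. In particular $G_*\le J(J/r)^{2\ell}=o(J)$.

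We now pass to the actual fields. For fixed $W_k$, on the set where all $\hat x_k$ are regular, the map (C3) is the identity plus a map with Lipschitz constant $C\vartheta$. It is injective, and it multiplies volume by at least $(1-C\vartheta)^{2\ell m}$. It moves each coordinate by at most $\theta+2J$.

Averaging over the independent $W_k$, the probability $P$ of the required event satisfies
$$z^{2\ell}G_*P\ge\frac{cJ}{\ell^2}\,(zJp\,\kappa_1)^{2\ell}, \tag{C6}$$
where
$$p=\mathbb P(g\in O)\,(1-C\vartheta)^m\,e^{-2R(\theta+2J)}\,\inf_S\mathbb P(S\text{ is }\theta\text{-regular}).$$

*Parameters.* Along a subsequence one of the following cases holds.

If $s\le z^{-1/2}$, take $\theta=z^{-1/8}$ and $\ell=\lceil\log^2z\rceil$. By (C1), $p\kappa_1\to p_m\mathbb E[|g|^{-1};g\in O]$. By (3), we can fix $r$ small and $R$ large so that $zJp\kappa_1\ge1+\epsilon/2$.

If $s>z^{-1/2}$, then $zJ\ge z^{1/4}$. Take $\theta$ constant and so large that the bound (C1) is at most $1/2$. Take $\ell>2C_0+4$ constant, and then $r=R/2$ constant and large. Now $p\kappa_1$ is bounded below.

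In both cases (C2) holds and the right side of (C6) eventually exceeds $z^{C_0}$. ∎

## Appendix D: Double wells and the construction of relays

We do not assume that $\nu$ is rotation invariant. The positions of the two wells must therefore be extracted from $\nu$ itself.

**Lemma 9.** *Along a subsequence there are distinct $e_\pm\in\mathbb S$ with the following property. For any small caps $C_\pm$ about them and any $M>0$ there are constants $\Lambda\ge1$ and $C_1$ such that, for $z$ large and with probability at least $z^{-C_1}$, some function $V^0(S)=b^0\cdot S+W(S)+\mathrm{const}$ with $|b^0|\le C_1$ satisfies*
$$\big|\max_{C_\pm}V^0\big|\le\Lambda J,\qquad V^0\le-M\Lambda J\ \text{ outside }C_+\cup C_- .$$

*Proof. A limiting shape.* Let $b_*$ minimize $\Psi$, and put
$$f_W(x)=\frac{\Psi(b_*+Jx)-\Psi(b_*)}J\in\mathcal X .$$
Comparison with $\Psi(0)$ gives $|b_*|\le\operatorname{osc}_{\mathbb S}W$. By (C1), with probability bounded below, $|b_*|\le C$ and there are at most $2z$ children. By compactness there is $f\in\mathcal X$ such that, along a subsequence, these two properties hold and $f_W$ lies in any prescribed neighbourhood of $f$, with probability bounded below.

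The maximizers at $b_*$ have $0$ in their convex hull, and $f_W=1$ at each of them. Two of them have nonpositive scalar product. So $\Sigma_0=\{S\in\mathbb S:f(S)=1\}$ has at least two points. Since $f$ is convex and 1-Lipschitz, each point of $\Sigma_0$ is a subgradient of $f$ at $0$.

*Selecting two points.* Let $\mathcal K$ be the cone of functions on $\mathbb S$ that are an affine function plus a finite sum $\sum_ia_if(x_i+\cdot)$ with $a_i\ge0$. Call a nonempty closed set $\Sigma\subset\Sigma_0$ *selectable* if for every neighbourhood $\mathcal N$ of $\Sigma$ and every $\gamma>0$ there is $q\in\mathcal K$ with
$$q\le\gamma\text{ on }\mathbb S,\qquad q\ge-\gamma\text{ on }\Sigma,\qquad q\le-1\text{ off }\mathcal N .$$
Multiples of $f-1$ show that $\Sigma_0$ is selectable.

If $\Sigma$ is selectable and $q_1\in\mathcal K$, the set $\Sigma'$ of maximizers of $q_1$ on $\Sigma$ is selectable. Indeed, given $\mathcal N'$, normalize and rescale $q_1$ so that it vanishes on $\Sigma'$ and is at most $-3$ on $\Sigma\setminus\mathcal N'$. Then add a large multiple of a function that selects $\Sigma$ with a small enough neighbourhood and tolerance.

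Take a selectable $\Sigma$ with at least two points and of minimal affine dimension $j$. We claim that $j=1$.

Suppose that $j\ge2$. By minimality, each proper supporting hyperplane of $\Sigma$ meets it in one point. So the relative boundary of its convex hull lies in $\Sigma$, and $\Sigma$ is a whole subsphere. The same is true of every selectable set of dimension $j$.

If some $q_1\in\mathcal K$ were not affine on $\Sigma$, we could subtract from it an affine function supporting its concave envelope at the centre of $\Sigma$. The maximizers would form a proper selectable subset with at least two points, which is impossible. Hence every $f(x+\cdot)$ is affine on $\Sigma$.

Let $E$ be the linear space parallel to $\Sigma$, and let $r$ be the radius of $\Sigma$. Then $f|_E$ has vanishing traceless second moment on every sphere of radius $r$ in $E$. Put $k(y)=(r^2-|y|^2)_+$. Two integrations by parts show that the Hessian of $f|_E*k$ is everywhere a multiple of the identity.

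In dimension $j\ge2$ this multiple must be constant, and it is zero because $f$ is Lipschitz. Since $f$ is convex and $k\ge0$, the function $f|_E$ is affine. But the points of $\Sigma$ project to distinct subgradients of $f|_E$ at $0$, a contradiction.

So $j=1$ and $\Sigma=\{e_+,e_-\}$. Take a selecting function with small $\gamma$, approximate its coefficients by rationals, and multiply by a large integer. We obtain $\Lambda\ge1$ and
$$q(S)=\mathrm{const}+x_0\cdot S+\sum_{i=1}^lf(x_i+S),$$
with $q\le\Lambda/2$ everywhere, $q(e_\pm)\ge-\Lambda/2$, and $q\le-(M+1)\Lambda$ off the caps.

*Realization.* Let the children consist of a base family and $l$ special children.

The base family has at most $2z$ members, $|b_*|\le C$, and $f_W$ close to $f$. For this family put $\psi(S)=[b_*\cdot S+W(S)-\Psi(b_*)]/J\le0$. Since $f_W(e_\pm)=\max_S[e_\pm\cdot S+\psi(S)]$ is close to $1$, there are points close to $e_\pm$ at which $\psi$ is close to $0$.

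The $i$-th special child has coupling $+J$. Its own $b_*$ is bounded, its own $f_W$ is close to $f$, and its field is within $\gamma J$ of $b_*+Jx_i$. Its contribution, divided by $J$, is then as close as we wish to $f(x_i+S)$ plus a constant. A child has these properties with probability at least $cJ^m$.

With $b^0=b_*+Jx_0$, where $b_*$ belongs to the base family, $V^0/J$ is close to $\psi+q$. This has the required properties. By the Mecke formula, the event has probability at least $c\,(2z+l)^{-l}(zJ^m)^l\ge z^{-C_1}$. ∎

*Proof of Proposition 6.* Take $e_\pm$ from Lemma 9, caps of radius $c\,d$, and $\epsilon_1=c\,d^2$, with $c=c(m)$ small. Apply Lemma 9 with $M=100/d$ to vertex $n=2\ell+1$. Apply Lemma 8, with $C_0$ large, to the first $2\ell$ vertices. The two events are independent, and we assume that both occur.

*The effective coupling.* Put $G=d^2\,u\cdot Au/4$, so that $d^2G_*/8\le G=o(J)$. Replace $S'\cdot AS$ by $(S'-e_0)\cdot A(S-e_0)$, absorbing the difference into $Z_1$ and $Z_2$. Then, for $S,S'\in C_+\cup C_-$,
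$$Z(S,S')-Z_1(S)-Z_2(S')=\begin{cases}+G&\text{if }S,S'\text{ are in the same cap},\\-G&\text{otherwise},\end{cases} \tag{D1}$$
with an error of at most $G/20$.

*Tuning.* Let $b_n=b^0+J(v+\tau u)$, with $v\perp u$, $|v|\le1$ and $|\tau|\le30\Lambda/d$. The functions $Z(S,\cdot)$ and $\alpha(J\cdot)$ are $J$-Lipschitz. By the choice of $M$, the optimal $S_n$ lies in $C_+\cup C_-$ for every $S$ and every input, with an energy margin of at least $J$. Set
$$m_\pm=\max_{C_\pm}\,[V_n+Z_2+\alpha(J\cdot)] .$$
As a function of $\tau$, the difference $m_+-m_-$ is $2J$-Lipschitz. It is below $-G$ at one end of the range and above $G$ at the other. So
$$|m_+-m_-|\le G/4 \tag{D2}$$
on a set of fields $b_n$ of Gaussian measure at least $cJ^{m-1}G$. The total probability is at least $c\,z^{C_0-C_1-2\ell}J^{m-1}$. This exceeds $3z^{-n}$ if $C_0$ is large.

*Transmission.* Let $\eta=d^2G_*/200$, and perturb the block and the input by at most $\eta$ each. We keep the same notation. The confinement of $S_n$ persists, (D1) holds with error $G/10$, and (D2) holds with $G/2$.

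Let $\alpha'=\alpha+U$ have $\operatorname{amp}U>0$, and define $m'_\pm$ from $\alpha'$. Then
$$\chi:=(m_+'-m_-')-(m_+-m_-)\ge\operatorname{amp}U>0 .$$

Suppose first that $\chi\le G$. Then $|m'_+-m'_-|\le1.5\,G$, while (D1) favours the cap of $S$ by at least $1.8\,G$. For both inputs, the optimal $S_n$ lies in the same cap as $S$. So $(R_\beta\alpha'-R_\beta\alpha)(JS)$ is at least $\min_{C_+}U(J\cdot)$ for $S\in C_+$, and at most $\max_{C_-}U(J\cdot)$ for $S\in C_-$. The amplitude does not decrease.

Suppose next that $\chi>G$. For $S\in C_+$ and $\tilde S\in C_-$, consider the increment of $(R_\beta\alpha)(J\cdot)-Z_1$ from $\tilde S$ to $S$. By (D1) and (D2) it is at most $m_+-m_-+0.2\,G$. With $\alpha'$ in place of $\alpha$ it is at least $\min\{1.8\,G,\ m_+'-m_-'-0.2\,G\}$. The output amplitude is therefore at least
$$\min\{1.1\,G,\ \chi-0.4\,G\}\ge0.6\,G\ge\eta .$$

Thus the block is a relay with tolerance $\eta$. This contradicts the choice of the sequence of counterexamples, and proves the proposition. ∎
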